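# Delayed Bandits: Using Intermediate Observations Without Estimating Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits in which an action immediately reveals one of $S$ states, and the stochastic loss of that state arrives after an adversarial delay. Esposito et al. (2023) proved a high-probability regret bound for this problem by combining confidence intervals for the states, a modified analysis of delayed Exp3, and a rule for switching between two algorithms. We give a short, self-contained proof that their bound is attainable, constants included, with an algorithm that needs none of these ingredients. The learner uses a loss on only a random half of the rounds and keeps the spare losses in one queue per state. The same proof removes the $\sqrt{ST}$ term from the bound and does not require knowledge of $S$. For a fixed delay $d$ and horizon $T$, the regret is of order $\sqrt{KT}+\min\{d\sqrt S,\sqrt{dT}\}$ (within log factors), which is optimal.

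## 1 Introduction

A decision maker often sees an early sign of an outcome long before the outcome itself. A retailer, for instance, sees at once what a customer orders, but learns only weeks later whether it is returned. If the outcome depends on the decision only through the early sign, then an old outcome with the same sign can stand in for the missing one. In this work we show that this substitution is all that is needed to exploit intermediate observations.

Bandits with intermediate observations (BIO) follow the scheme

$$\text{action }A_t\ \xrightarrow{\ \text{at once}\ }\ \text{state }S_t=s_t(A_t)\ \xrightarrow{\ \text{after }d_t\text{ rounds}\ }\ \text{loss }\ell_t(S_t).$$

Esposito et al. (2023) showed that the states help when the losses are stochastic, even if the mappings $s_t$ are adversarial. Their main result (their Theorem 4.4) provides a learner whose regret satisfies, with probability at least $1-\delta$,

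$$R_T\le 3\min\Big\{7\sqrt{ST\ln\tfrac{8ST}{\delta}},\sqrt{\mathcal D_TC}\Big\}+6\sqrt{KTC}+2\sqrt{\mathcal D_\Phi C}+(\sigma_{\max}+2)\ln\tfrac8\delta. \tag{1}$$

Here $C=3\ln K+\ln(6/\delta)$, $\mathcal D_T$ is the sum of all delays, $\sigma_{\max}$ is the largest number of losses outstanding at one time, and $\mathcal D_\Phi$ is the sum of the $\min\{2S\sigma_{\max},T\}$ largest delays.

Their learner, `MetaAdaBIO`, feeds lower confidence bounds on the state losses to `DAda-Exp3` (György and Joulani, 2021). The proof imports and retunes the analysis of that algorithm. It then redoes the concentration step with the rounds sorted by feedback time, because the estimates depend on past actions. Summing the confidence widths costs $\sqrt{ST}$, so a switching rule and a two-phase analysis are also needed.

We reach (1) with a different learner, `QueueBIO`, which uses each observed loss at most once. Its feedback is therefore fresh in the natural order of the rounds, and there is no estimation error to bound or to switch away from. The proof consists of one deterministic potential argument and two exponential moment bounds, and it invokes no earlier regret theorem. It also gives more than (1):

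| | Regret (within log factors) | Uses $S$ |
|---|---|---|
| Esposito et al. (2023) | $\sqrt{KT}+\sqrt{\mathcal D_\Phi}+\sqrt{\min\{ST,\mathcal D_T\}}$ | yes |
| This work | $\sqrt{KT}+\sqrt{\mathcal D_\Phi}$ | no |

We prove the guarantee (1) under its original assumptions on the environment. We make no claim about `MetaAdaBIO` itself.

**Related work.** Intermediate observations were studied by Mann et al. (2019) with full information and by Vernade et al. (2020) with bandit feedback. Baghi (2026) treats a known action-state distribution with changing losses.

Storing delayed samples in queues is due to Joulani et al. (2013); see also Mandel et al. (2015). There the learner refills an empty queue by replaying its arm. Our learner cannot choose the state, so it builds a surplus by ignoring random rounds, a device familiar from label-efficient prediction (Cesa-Bianchi et al., 2005).

Our weight update is linear, like Prod (Cesa-Bianchi et al., 2007), and uses implicit exploration (Kocák et al., 2014; Neu, 2015). It is tuned by counting pending rounds (Zimmert and Seldin, 2020), and it lowers its learning rate by mixing with the uniform distribution (Orseau et al., 2017). The view of pending feedback as tied-up capital appears in Banker-OMD (Huang et al., 2023), whose $K$-armed instance has expected regret of order $\sqrt{KT}+\sqrt{K\mathcal D_T\ln \mathcal D_T}$. Van der Hoeven and Cesa-Bianchi (2022) bound the expected regret under oblivious arm-dependent delays. We are not aware of earlier uses of our update, or of randomly thinned queues, in BIO.

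**Paper structure.** Section 2 fixes the model and Section 3 describes `QueueBIO`. Section 4 states the regret bounds, Section 5 compares them with known lower bounds, and Section 6 lists open questions. The appendices contain complete proofs.

## 2 Problem definition

There are $K\ge2$ actions, $S\ge2$ states and $T$ rounds. The environment consists of three sequences, all hidden from the learner:

- mappings $s_1,\dots,s_T:[K]\to[S]$, fixed in advance;
- integer delays $d_1,\dots,d_T\ge0$, fixed in advance;
- i.i.d. loss vectors $\ell_1,\dots,\ell_T\in[0,1]^S$, where $\ell_t(s)$ has law $Q_s$ and mean $\theta(s)$. The coordinates of one vector may be dependent.

In round $t$ the learner plays $A_t\in[K]$ and sees $S_t=s_t(A_t)$; we call this round a *visit* to $S_t$. The pair $(t,\ell_t(S_t))$ arrives at the end of round $t+d_t$. We assume $t+d_t\le T$, since truncating the delays changes no action. The regret is

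$$R_T=\sum_{t=1}^T\theta(S_t)-\min_{a\in[K]}\sum_{t=1}^T\theta(s_t(a)).$$

We fix a minimizer $a^*$, which is not random. Let

$$\mathcal D_T=\sum_{t=1}^T d_t,\qquad \sigma_{\max}=\max_{t}\big|\{j\le t: j+d_j>t\}\big|,\qquad \mathcal D_\Phi=\sum_{t\in\Phi}d_t,$$

where $\Phi$ is a set of $\min\{2S\sigma_{\max},T\}$ rounds with the largest delays. We write $x^+=\max\{x,0\}$ and $\Lambda=\ln(2/\delta)$.

## 3 Algorithm

`QueueBIO` has two parts. Queues assign a *value* $y_t\in[0,1]$ to each round, and a weight update learns from these values.

**Queues.** In round $t$ the learner tosses an independent fair coin $\xi_t\in\{0,1\}$. The round is *active* if $\xi_t=1$ and *idle* otherwise.

- An idle round has value $0$.
- The $k$-th active visit to state $s$ takes as its value the $k$-th loss of state $s$ to arrive, whichever round produced that loss. Simultaneous arrivals are ordered by their round of origin.

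A round that has been played is *pending* until its value is known. Every visit produces a loss, but only about half of the visits consume one. Each state therefore accumulates a surplus, after which its visits never wait.

Let $\mathcal P_t$ be the set of rounds pending at the start of round $t$, and let $\widetilde{\mathcal D}_t=\sum_{j\le t}|\mathcal P_j|$ be the waiting time so far. All losses arrive by the end of round $T$, so $\mathcal P_{T+1}=\emptyset$.

**Stakes.** Whether a round waits depends on the action played, so we use an update that tolerates any pattern of waiting. Action $a$ has a weight $v_t(a)$. The total weight $B_t$ acts as an inverse learning rate. When an action is played, a *stake* $c_t$ is set aside from its weight, and only unstaked weight is used for sampling. Once $y_t$ is known, the action loses $c_ty_t$ and the rest of the stake is released.

> **Algorithm 1: `QueueBIO`**
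>
> **Input:** $K$, $T$, and $\delta\in(0,1)$.
>
> **Initialize** $\gamma=\sqrt{\frac{2\ln(2K/\delta)}{(K+3)T}}$, $\ B_1=1/\gamma$, $\ v_1(a)=B_1/K$ for all $a$, and $\mathcal P_1=\emptyset$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $w_t(a)=v_t(a)-\sum_{j\in\mathcal P_t:A_j=a}c_j$, $\ W_t=\sum_a w_t(a)$, and $p_t=w_t/W_t$.
> 2. Play $A_t\sim p_t$, observe $S_t$, and stake $c_t=\dfrac{W_t}{B_t}\cdot\dfrac{p_t(A_t)}{p_t(A_t)+\gamma}$.
> 3. Toss $\xi_t$ and receive the arriving losses. Split $\mathcal P_t\cup\{t\}$ into the set $\mathcal M_t$ of rounds whose value is now known and the remainder $\mathcal P_{t+1}$.
> 4. Set $r_t=\sum_{j\in\mathcal M_t}c_jy_j$, $\ B_{t+1}=1/\gamma+\sqrt{\widetilde{\mathcal D}_{t+1}/\ln K}$, and
> $$v_{t+1}(a)=\frac{B_t}{B_t-r_t}\Big(v_t(a)-\sum_{j\in\mathcal M_t:A_j=a}c_jy_j\Big)+\frac{B_{t+1}-B_t}{K}.$$

Step 4 deducts the losses, rescales the total back to $B_t$, and spreads any new weight evenly. Lemma A.1 checks that all steps are well defined.

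## 4 Regret Analysis

We first bound the waiting time. A state stops causing waits after $\sigma_{\max}$ idle visits, which takes about $2\sigma_{\max}$ visits in all. Only the active ones among these can wait. This count adapts the one in Esposito et al. (2023, Lemma 4.1), and is carried out in Appendix B.1.

**Lemma 4.1 (Total waiting time).** *We always have $\widetilde{\mathcal D}_T\le\mathcal D_T$. With probability at least $1-\delta/2$, we also have $\widetilde{\mathcal D}_T\le\frac34\mathcal D_\Phi+4T\Lambda$.*

Next is the guarantee of the weight update, proved in Appendix B.2. It holds on every run, whatever the values in $[0,1]$ and the times at which they become known. Let

$$I_t=\mathbb 1[A_t=a^*],\qquad z_t=\frac1\gamma\ln\Big(1+\frac{\gamma y_tI_t}{p_t(a^*)}\Big).$$

**Lemma 4.2 (Pathwise bound).** $\displaystyle\sum_{t=1}^T(c_ty_t-z_t)\le B_T\ln K$.

Since no loss is used twice, $y_t$ has conditional mean $\theta(S_t)/2$ (Lemma A.2). Thus $c_ty_t$ tracks half the learner's loss and $z_t$ tracks half the loss of $a^*$. A single exponential moment bound makes this precise (Appendix B.3).

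**Proposition 4.3.** *With probability at least $1-\delta/2$,*

$$R_T\le\sqrt{20KT\ln\tfrac{2K}{\delta}}+4\sqrt{\widetilde{\mathcal D}_T\ln K}.$$

Substituting Lemma 4.1 gives the main result (Appendix B.4).

**Theorem 4.4.** *Let $\delta\in(0,1)$. In the setting of Section 2, with probability at least $1-\delta$, the regret of `QueueBIO` satisfies both (1) and*

$$R_T\le 10\sqrt{KT\ln\tfrac{2K}{\delta}}+2\sqrt{3\mathcal D_\Phi\ln K}. \tag{2}$$

If no delay exceeds $d$, then $\sigma_{\max}\le d$ and $\mathcal D_\Phi\le\min\{2Sd^2,dT\}$. In that case (2) gives

$$R_T\le10\sqrt{KT\ln\tfrac{2K}{\delta}}+5\min\big\{d\sqrt S,\sqrt{dT}\big\}\sqrt{\ln K}. \tag{3}$$

**Remark 4.5.** The algorithm can open a queue when it first sees a state, so it never uses $S$. Esposito et al. (2023) ask at the end of their Section 4 whether a high-probability bound is possible without this knowledge. Theorem 4.4 shows that it is.

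**Remark 4.6.** Suppose that the mappings $s_t$ are i.i.d. and independent of the losses. Then Theorem 4.4 applies conditionally on them. Let $\bar a$ minimize $\mu(a)=\mathbb E[\theta(s_t(a))]$. The differences $\theta(S_t)-\theta(s_t(\bar a))$ lie in $[-1,1]$, sum to at most $R_T$, and have mean $\mu(A_t)-\mu(\bar a)$ given the past and $A_t$. By the Azuma–Hoeffding inequality, $\sum_t(\mu(A_t)-\mu(\bar a))\le R_T+\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$.

## 5 Lower Bounds

This section is not used in the proof of Theorem 4.4. Consider a fixed delay $d$ and a horizon $T\ge\max\{K,d+1\}$. Esposito et al. (2023, Theorems 5.1 and 5.3) show that the worst-case expected regret of every learner is $\Omega(\sqrt{KT})$ and $\Omega(\min\{(d+1)\sqrt S,\sqrt{(d+1)T}\})$. Both constructions give each state a constant loss, so they belong to the model of Section 2.

**Corollary 5.1.** *For such $d$ and $T$, the minimax expected regret in the model of Section 2 is of order $\sqrt{KT}+\min\{d\sqrt S,\sqrt{dT}\}$, within logarithmic factors.*

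*Proof.* Combine the two lower bounds with (3) for $\delta=1/T$, using $R_T\le T$ on the failure event. ∎

The $\Omega(\sqrt{\min\{S,d\}T})$ bound in their Theorem 5.2 does not conflict with this. It is proved in an enlarged model, where losses of different states may be correlated across rounds. Our results, like the statement of their Theorem 4.4, concern losses that are independent across rounds. Corollary 5.1 shows that the enlargement is necessary for that lower bound.

## 6 Future Work

It would be interesting to find one learner that attains (2) for independent losses and pays the $\sqrt{ST}$ term only when losses are correlated across rounds. Another question is whether stakes can be combined with skipping (Thune et al., 2019) to discount a few very long delays.

## A Auxiliary Results

We use three textbook facts.

- **Log-sum inequality.** For positive $b,b',u,u'$, we have $(b+b')\ln\frac{b+b'}{u+u'}\le b\ln\frac bu+b'\ln\frac{b'}{u'}$.
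- **Hoeffding's lemma.** If $Y$ lies in an interval of length $L$, then $\ln\mathbb E[e^{\lambda Y}]\le\lambda\mathbb E[Y]+\lambda^2L^2/8$.
- **Exponential Markov inequality.** If $(Z_t)$ is adapted to $(\mathcal F_t)$ and $\mathbb E[e^{Z_t}\mid\mathcal F_{t-1}]\le1$ for all $t$, then $\sum_{t\le T}Z_t\le\Lambda$ with probability at least $1-\delta/2$.

**Lemma A.1.** *In every round, $w_t(a)>0$ for all $a$, $\ \sum_av_t(a)=B_t$, $\ 0<c_t<1$, and $0\le r_t<B_t$. In particular, $B_t-|\mathcal P_t|\le W_t\le B_t$.*

*Proof.* The first two claims hold for $t=1$, and we proceed by induction. Given these claims at $t$, we have $0<W_t\le B_t$, so $0<c_t<1$. Since $\gamma B_t\ge1$,

$$c_t=\frac{w_t(A_t)}{B_t\,(p_t(A_t)+\gamma)}<w_t(A_t).$$

Hence each $v_t(a)$ exceeds the total stake placed on $a$ by the rounds in $\mathcal P_t\cup\{t\}$. It follows that $r_t<B_t$. It also follows that, after the deduction in step 4, each weight exceeds its remaining stakes. The rest of step 4 does not decrease any weight, and it brings the total to $B_{t+1}$. ∎

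We realize the losses by the usual stack-of-samples construction (Lattimore and Szepesvári, 2020, Section 4.6). Draw independent variables $X_{s,k}\sim Q_s$ for $s\in[S]$ and $k\in[T]$, and let the $k$-th loss of state $s$ to arrive be $X_{s,k}$.

This does not change the law of the interaction. In the original model, $\ell_j$ is independent of the other loss vectors and influences nothing before its arrival. So in both models, given all that the learner has seen and done before that arrival, the loss from round $j$ has law $Q_{S_j}$. From now on we work with the stacks, and we set $\mathcal F_t=\sigma(A_j,\xi_j,y_j:j\le t)$.

**Lemma A.2.** *The quantities $\mathcal P_t,B_t,W_t,p_t$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E[y_t\mid\mathcal F_{t-1},A_t]=\theta(S_t)/2$.*

*Proof.* The pending sets are determined by past states, past coins and the fixed delays. The weights depend on the losses only through the values of past rounds. This proves the first claim.

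Next, $y_t=\xi_tX_{S_t,k_t}$, where $k_t-1$ is the number of earlier active visits to $S_t$. No earlier round has been assigned this entry. The pair $(A_t,\xi_t)$ is generated from $\mathcal F_{t-1}$ and fresh randomness. By induction on $t$, the entries not assigned to rounds before $t$ are therefore independent, with their original laws, given $\mathcal F_{t-1}$, $A_t$ and $\xi_t$. Averaging over the fair coin proves the second claim. ∎

## B High-Probability Regret Bound

### B.1 Total waiting time

*Proof of Lemma 4.1.* Call round $t$ *early* if fewer than $\sigma_{\max}$ idle visits to $S_t$ precede it. At most $m=S\sigma_{\max}$ rounds are both early and idle.

Fix a state. Suppose that by the end of round $t$ it has had $h$ active visits and $i$ idle visits, and that $n$ of its losses have arrived. Then $(h-n)^+$ of its visits are pending, and $h+i-n\le\sigma_{\max}$. If $h>n$, then $i<\sigma_{\max}$, so all its visits so far are early. Moreover, at least $h-n$ of its active visits produced a loss that has not yet arrived. Summing over the states and then over $t$ gives

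$$|\mathcal P_{t+1}|\le\sum_{j\text{ early}}\xi_j\,\mathbb 1[j\le t<j+d_j],\qquad \widetilde{\mathcal D}_T\le\sum_{j\text{ early}}\xi_jd_j\le\mathcal D_T.$$

For the second claim we may assume $m\ge1$, since otherwise no round is early. Let $\tau$ be the $2m$-th largest delay, with $\tau=0$ if $2m>T$. Then $\mathcal D_\Phi=2m\tau+\sum_t(d_t-\tau)^+$. Since at most $m$ early rounds are idle,

$$\widetilde{\mathcal D}_T-\tfrac34\mathcal D_\Phi\le\sum_{t=1}^TY_t,\qquad Y_t=\mathbb 1[t\text{ early}]\Big(\xi_td_t-\tfrac32(1-\xi_t)\tau-\tfrac34(d_t-\tau)^+\Big).$$

Condition on $\mathcal F_{t-1}$ and $A_t$, which determine whether $t$ is early, and put $\bar d_t=\max\{d_t,\tau\}\le T$. If $t$ is early, then $Y_t$ has mean $\frac12d_t-\frac34\bar d_t\le-\frac14\bar d_t$, and its two possible values differ by at most $\frac52\bar d_t$. For $\lambda=1/(4T)$, Hoeffding's lemma gives

$$\ln\mathbb E[e^{\lambda Y_t}\mid\mathcal F_{t-1},A_t]\le-\tfrac14\lambda\bar d_t+\lambda^2\bar d_t^{\,2}\le0.$$

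If $t$ is not early, then $Y_t=0$. By the exponential Markov inequality, $\sum_tY_t\le4T\Lambda$ with probability at least $1-\delta/2$. ∎

### B.2 Pathwise bound

*Proof of Lemma 4.2.* As in György and Joulani (2021), the analysis looks ahead to the pending values. Let

$$q_t=\sum_{j\in\mathcal P_t}c_jy_jI_j,\qquad u_t=v_t(a^*)-q_t,\qquad x_t=\frac{y_tI_t}{p_t(a^*)+\gamma}.$$

Thus $u_t$ is the weight of $a^*$ net of what it is due to lose. Since $y_j\in[0,1]$, we have $0<w_t(a^*)\le u_t\le B_t$ and $x_t<1/\gamma\le B_t$. In particular,

$$c_ty_tI_t=w_t(a^*)\,x_t/B_t\le u_tx_t/B_t.$$

Write $g_t=B_t/(B_t-r_t)\ge1$ and $\Delta_t=B_{t+1}-B_t\ge0$. Since $\mathcal M_t$ and $\mathcal P_{t+1}$ partition $\mathcal P_t\cup\{t\}$, step 4 reads

$$v_{t+1}(a^*)=g_t\,(u_t-c_ty_tI_t+q_{t+1})+\Delta_t/K.$$

Subtracting $q_{t+1}$ and using $g_t\ge1$, we get

$$u_{t+1}\ge g_tu_t\,(1-x_t/B_t)+\Delta_t/K.$$

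Consider the potential $\Psi_t=B_t\ln(B_t/u_t)\ge0$. By the log-sum inequality (which is not needed if $\Delta_t=0$),

$$\Psi_{t+1}-\Psi_t\le\Delta_t\ln K+B_t\ln\Big(1-\frac{r_t}{B_t}\Big)-B_t\ln\Big(1-\frac{x_t}{B_t}\Big).$$

The second term on the right is at most $-r_t$. For the third, Bernoulli's inequality with exponent $\gamma B_t\ge1$ gives

$$\Big(1-\frac{x_t}{B_t}\Big)^{-\gamma B_t}\le\frac1{1-\gamma x_t}=1+\frac{\gamma y_tI_t}{p_t(a^*)+\gamma(1-y_tI_t)}\le e^{\gamma z_t}.$$

Therefore $\Psi_{t+1}-\Psi_t\le\Delta_t\ln K-r_t+z_t$. Summing over $t$, with $\Psi_1=B_1\ln K$ and $\Psi_{T+1}\ge0$, yields $\sum_t(r_t-z_t)\le B_{T+1}\ln K$. Finally, $\mathcal P_{T+1}=\emptyset$ implies $\sum_tr_t=\sum_tc_ty_t$ and $B_{T+1}=B_T$. ∎

### B.3 Regret in terms of the waiting time

*Proof of Proposition 4.3.* By the choice of $\gamma$ and since $K\ge2$,

$$\frac2\gamma\ln\frac{2K}\delta+\gamma(K+3)T=2\gamma(K+3)T\le\sqrt{20KT\ln\tfrac{2K}{\delta}}. \tag{4}$$

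If $\gamma>1$, this exceeds $T$ and there is nothing to prove. So assume $\gamma\le1$.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, $\ \theta_t^*=\theta(s_t(a^*))$, and $G_t=\frac12\theta(S_t)-c_ty_t\in[-1,\frac12]$. Lemma A.2 gives $\mathbb E_t[y_tI_t/p_t(a^*)]=\theta_t^*/2$. Together with Lemma A.1, it also gives

$$2\,\mathbb E_t[G_t]=\mathbb E_t\big[\theta(S_t)(1-c_t)\big]\le1-\frac{W_t}{B_t}+\mathbb E_t\Big[\frac{\gamma}{p_t(A_t)+\gamma}\Big]\le\frac{|\mathcal P_t|}{B_t}+\gamma K,$$

where we used $1-\alpha\beta\le(1-\alpha)+(1-\beta)$ for $\alpha,\beta\in[0,1]$.

We have both $e^{\gamma G_t}\le1+\gamma G_t+\gamma^2$ and $e^{\gamma G_t}\le e^{\gamma/2}\le1+\gamma$. Hence

$$
\begin{aligned}
\mathbb E_t\big[e^{\gamma(G_t+z_t)}\big]&=\mathbb E_t\Big[e^{\gamma G_t}+e^{\gamma G_t}\frac{\gamma y_tI_t}{p_t(a^*)}\Big]\\
&\le1+\gamma\,\mathbb E_t[G_t]+\gamma^2+\frac{\gamma(1+\gamma)}2\,\theta_t^*\ \le\ e^{\gamma b_t/2},
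\end{aligned}
$$

where $b_t=\theta_t^*+|\mathcal P_t|/B_t+\gamma(K+3)$ is $\mathcal F_{t-1}$-measurable. By the exponential Markov inequality, $\sum_t(G_t+z_t-b_t/2)\le\Lambda/\gamma$ with probability at least $1-\delta/2$. Doubling this inequality and applying Lemma 4.2, we obtain

$$R_T\le2B_T\ln K+\sum_{t=1}^T\frac{|\mathcal P_t|}{B_t}+\gamma(K+3)T+\frac{2\Lambda}{\gamma}.$$

By the definition of $B_t$, with $\widetilde{\mathcal D}_0=0$,

$$2B_T\ln K=\frac{2\ln K}{\gamma}+2\sqrt{\widetilde{\mathcal D}_T\ln K},\qquad \frac{|\mathcal P_t|}{B_t}\le2\sqrt{\ln K}\Big(\sqrt{\widetilde{\mathcal D}_t}-\sqrt{\widetilde{\mathcal D}_{t-1}}\Big).$$

Telescoping the last bound and using (4) completes the proof. ∎

### B.4 Regret of `QueueBIO`

*Proof of Theorem 4.4.* With probability at least $1-\delta$, the conclusions of Lemma 4.1 and Proposition 4.3 both hold, and then

$$R_T\le\sqrt{20KT\ln\tfrac{2K}\delta}+\min\Big\{4\sqrt{\mathcal D_T\ln K},\ \ 2\sqrt{3\mathcal D_\Phi\ln K}+8\sqrt{T\Lambda\ln K}\Big\}.$$

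Inequality (2) follows from $\ln K\le K/e$ and $\sqrt{20}+8/\sqrt e<10$.

For (1), note that $\ln(2K/\delta)\le C$ and $3\ln K\le C$. The first term above is thus at most $\frac92\sqrt{KTC}$, and the first entry of the minimum is at most $3\sqrt{\mathcal D_TC}$. The tangent to the logarithm at $30$ gives $\ln K\le K/30+3$, so $8\sqrt{\ln K}\le\frac32\sqrt K+14$. The second entry of the minimum is therefore at most $2\sqrt{\mathcal D_\Phi C}+\frac32\sqrt{KTC}+14\sqrt{T\Lambda}$. Altogether,

$$R_T\le6\sqrt{KTC}+2\sqrt{\mathcal D_\Phi C}+\min\big\{14\sqrt{T\Lambda},\ 3\sqrt{\mathcal D_TC}\big\}.$$

This implies (1), because $14\sqrt{T\Lambda}\le21\sqrt{ST\ln(8ST/\delta)}$. ∎
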